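# Face conditions for maximizing an edge-convex function over a polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract** Hager and Hungerford characterized the local maximizers of an edge-convex quadratic over a pointed polyhedron. They deduced a polynomial time test for a box cut by a fixed number of linear constraints. We give a necessary and sufficient condition for every smooth edge-convex objective over a pointed polyhedron. It involves one mixed derivative for each minimal face of the cone of feasible directions on which the objective is not locally constant. Consequently, local optimality can be checked in polynomial time for edge-convex polynomials of any fixed degree over a box cut by constraints of fixed rank $r$. Suppose further that the principal submatrices of the Hessian of order at most $r+1$ are positive semidefinite at all nearby feasible points. For fixed degree, we then obtain a polynomial time test with no bound on the number or the rank of the constraints. The problem becomes coNP-hard if this hypothesis is relaxed to edge-convexity with unbounded $r$, or to submatrices of order $r$.

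## 1 Introduction

This paper concerns local optimality in the problem

$$\max\ f(x)\quad\text{subject to } x\in\mathcal P, \tag{1.1}$$

where $\mathcal P\subset\mathbb R^n$ is a polyhedron with at least one vertex and $f$ is smooth, meaning $C^\infty$. For $x^*\in\mathcal P$, let $\mathcal F(x^*)$ be the cone of feasible directions, which is generated by $\mathcal P-x^*$. Every local maximizer satisfies the first-order condition

$$\nabla f(x^*)d\le 0\quad\text{for all } d\in\mathcal F(x^*). \tag{1.2}$$

The directions giving equality form the critical cone $\mathcal C(x^*)$. For quadratic $f$, local optimality amounts to (1.2) together with nonpositivity of the Hessian form on $\mathcal C(x^*)$ [4,7], and it is coNP-hard to decide [13,14]. Without constraints, local optimality can be decided in polynomial time for cubics [1], but it is coNP-hard for quartics [13].

We call $f$ *edge-convex near $x^*$* if, within some neighborhood of $x^*$, it is convex on every segment of $\mathcal P$ parallel to an edge of $\mathcal P$. Tardella [16] and Hwang and Rothblum [12] used convexity of this kind to obtain optimal vertices. Hager and Hungerford [9] used it to study local optimality. Let $\mathcal D$ consist of two opposite direction vectors for each edge of $\mathcal P$. They proved that

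$$\mathcal F(x^*)=\operatorname{span}_+(\mathcal F(x^*)\cap\mathcal D) \tag{1.3}$$

[9, Corollary 2.2]. They concluded that $x^*$ is a local maximizer of an edge-convex *quadratic* exactly when (1.2) holds and

$$(d^1)^{\mathsf T}\nabla^2f(x^*)\,d^2\le0\quad\text{for all } d^1,d^2\in\mathcal C(x^*)\cap\mathcal D \tag{1.4}$$

[9, Corollary 3.3]. For the polyhedron

$$\mathcal P_B=\{x\in\mathbb R^n: Ax\le b,\ \ell\le x\le u\},\qquad A\in\mathbb R^{m\times n},\quad \ell<u, \tag{1.5}$$

with $m$ fixed, this is a test on $O(n^{2m+2})$ pairs [9, Corollary 4.1]. They applied the same enumeration to Tardella's $(r+1)$-convex quadratics, where $r=\operatorname{rank}(A)$ [9, Corollary 4.3].

These results have two limitations. First, the characterization stops at degree two. For instance, both $x_1x_2x_3$ and $-x_1x_2x_3$ are edge-convex on the unit cube and satisfy (1.2) and (1.4) at the origin, but only the second has a local maximum there. Second, the exponent in the running time grows with the number of constraints. We prove the following.

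1. For every smooth edge-convex $f$, local optimality is characterized by a condition on the minimal faces of $\mathcal F(x^*)$ on which $f$ is not locally constant (Theorem 3.1). For a polynomial of degree $p$ at a vertex, only faces of dimension at most $p$ matter. This sharpens (1.4) even when $p=2$.
2. For edge-convex polynomials of fixed degree over $\mathcal P_B$, local optimality can be checked in polynomial time when $r$ is fixed (Theorem 5.1, part 1).
3. Suppose the principal submatrices of $\nabla^2 f$ of order at most $r+1$ are positive semidefinite on $\mathcal P_B$ near $x^*$. Then, for fixed degree, local optimality can be checked in polynomial time with $m$ and $r$ unrestricted (Theorem 5.1, part 2). When $\mathcal P_B$ has an interior point, the hypothesis is exactly $(r+1)$-convexity near $x^*$. To our knowledge this result is new even for quadratics.

Several ingredients have precedents. Comparing a function with its minimal monomials is a familiar device, used for example in [5]. Certificates made from products of linear constraints occur in Handelman's theorem [11]. Matrices with semidefinite principal submatrices of a given order are studied in [3]. The partition of monomials in Lemma 4.4 is a Stanley decomposition [15].

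Section 2 shows how the sign of a function on a cone is controlled by its sign on the faces. Section 3 derives the optimality conditions. Section 4 proves a multiplier rule for $k$-convex objectives. Section 5 contains the algorithms and lower bounds, and Sect. 6 gives an application to hypergraph partitioning.

**Notation** We write $\operatorname{span}_+$ for the set of nonnegative combinations, $\operatorname{supp}(v)$ for the set of indices with $v_i\ne0$, and $\nabla^qf(x)[v^1,\dots,v^q]$ for the mixed directional derivative of order $q$. For an index set $S$, we put $\alpha^S=\prod_{i\in S}\alpha_i$, and $\alpha_S$ is obtained from $\alpha$ by setting the entries outside $S$ to zero. The matrix $M_S$ consists of the columns of $M$ indexed by $S$. The relative boundary of a cone $\mathcal K$ is $\partial\mathcal K$.

## 2 Face reductions on a cone

Let $D=\{d^1,\dots,d^\nu\}$ and $\mathcal K=\operatorname{span}_+(D)$. The smallest face of $\mathcal K$ is the subspace $\Lambda=\mathcal K\cap(-\mathcal K)$. The *height* of a face $\mathcal G$ is

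$$\rho(\mathcal G)=\dim\mathcal G-\dim\Lambda .$$

The linear forms on $\operatorname{span}\mathcal G$ that define the facets of $\mathcal G$ have common null space $\Lambda$. Hence $\mathcal G$ has at least $q=\rho(\mathcal G)$ facets. If it has exactly $q$, we call it *simplicial*. In that case

$$\mathcal G=\Lambda+\operatorname{span}_+(v^1,\dots,v^q)$$

for some vectors $v^1,\dots,v^q$, called *generators* of $\mathcal G$. They can be chosen in $D$.

A function is *$D$-convex* on a set if it is convex on each segment in the set that is parallel to a member of $D$. Throughout this section, $\varphi$ is smooth near $0$, $\varphi(0)=0$, and $\varphi$ is $D$-convex on $\mathcal K$ near $0$. Each face is the positive span of the members of $D$ that it contains, so these assumptions pass to faces.

A face is *flat* if $\varphi$ vanishes on it near $0$. It is *primitive* if it is not flat but all its proper faces are flat.

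Put $g(\alpha)=\varphi(\sum_i\alpha_id^i)$. For $S\subset\{1,\dots,\nu\}$, let $c_S$ be the coefficient of $\alpha^S$ in the Taylor series of $g$ at $0$. Let $\mathcal S$ be the family of inclusion-minimal sets $S$ such that $g$ does not vanish identically near $0$ on $\{\alpha\ge0:\operatorname{supp}(\alpha)\subset S\}$.

**Lemma 2.1**

1. *$\varphi\le0$ on $\mathcal K$ near $0$ if and only if $c_S<0$ for every $S\in\mathcal S$.*
2. *Suppose this holds and $\mathcal K$ is not flat. Then the Taylor series of $\varphi$ on $\operatorname{span}\mathcal K$ is nonzero. Its lowest nonzero homogeneous term $h$ has degree $q$ with $1\le q\le\rho(\mathcal K)$, and*

$$h\Big(\sum_i\alpha_id^i\Big)=\sum_{S\in\mathcal S,\ |S|=q}c_S\,\alpha^S. \tag{2.1}$$

*Proof* Every $z\in\mathcal K$ is a nonnegative combination of linearly independent members of $D$. It therefore has a representation with $\alpha\ge0$ and $\|\alpha\|=O(\|z\|)$. So $\varphi$ is nonpositive, or zero, on $\mathcal K$ near $0$ exactly when the same is true of $g$ on the nonnegative orthant.

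By inclusion–exclusion, $g=\sum_Sg_S$, where

$$g_S(\alpha)=\sum_{T\subset S}(-1)^{|S\setminus T|}g(\alpha_T)=\alpha^S\big(c_S+O(\|\alpha\|)\big).$$

The last equality follows by integrating the mixed partial derivative of $g$ once in each variable of $S$. Let $\alpha\ge0$ be small. If $S$ contains no member of $\mathcal S$, then $g_S(\alpha)=0$. If $S$ properly contains $T\in\mathcal S$, then $g_S(\alpha)=\alpha^TO(\|\alpha\|)$. Thus

$$g(\alpha)=\sum_{S\in\mathcal S}\alpha^S\big(c_S+O(\|\alpha\|)\big)\quad\text{for small }\alpha\ge0. \tag{2.2}$$

This proves sufficiency in part 1.

For necessity, fix $S\in\mathcal S$. On a small box $[0,\epsilon]^S$, the function $g$ is nonpositive and convex in each variable, and it vanishes when any of these variables is zero. The box contains a point $a$ with $g(a)<0$. Applying convexity in one variable at a time gives

$$g(ta)\le t^{|S|}g(a),\qquad 0\le t\le1.$$

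Divide by $t^{|S|}$ and let $t\downarrow0$. By (2.2), $c_Sa^S\le g(a)<0$.

For part 2, let $q=\min\{|S|:S\in\mathcal S\}$, which is at least $1$. The map $\alpha\mapsto\sum_i\alpha_id^i$ is onto $\operatorname{span}\mathcal K$, so (2.2) gives (2.1). Since

$$h(z)=\lim_{t\downarrow0}t^{-q}\varphi(tz), \tag{2.3}$$

$h$ is nonpositive and $D$-convex on all of $\mathcal K$. If $d\in D\cap\Lambda$ and $z\in\mathcal K$, then $t\mapsto h(z+td)$ is convex and bounded above on $\mathbb R$, hence constant. Therefore the polynomial $h$ is invariant under translation by $\Lambda$.

Take $S\in\mathcal S$ with $|S|=q$. Then $h(\sum_{i\in S}\alpha_id^i)=c_S\alpha^S$, and this monomial is not invariant along any nonzero direction in $\mathbb R^S$. Hence the $d^i$, $i\in S$, are linearly independent modulo $\Lambda$, and $q\le\rho(\mathcal K)$. □

**Lemma 2.2** *Let $h$ be a homogeneous polynomial on $\operatorname{span}\mathcal K$ of degree $q<\rho(\mathcal K)$. If $h$ is $D$-convex on $\mathcal K$ and $h\le0$ on $\partial\mathcal K$, then $h\le0$ on $\mathcal K$.*

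*Proof* We may assume $h\neq0$. We use induction on $q$, for all cones simultaneously. If $q=0$, then $h$ is constant and $\partial\mathcal K\ne\emptyset$, so the claim holds.

Let $q\ge1$. Choose $d\in D\setminus\Lambda$ in a face of height one, and put $\mathcal K'=\operatorname{span}_+(D\cup\{-d\})$. Within $\operatorname{span}\mathcal K$, this cone is defined by the facet inequalities of $\mathcal K$ that are tight at $d$. Its smallest face is $\Lambda+\mathbb Rd$, so its height is $\rho(\mathcal K)-1$. If $z$ lies in $\mathcal K'$, respectively $\partial\mathcal K'$, then $z+td$ lies in $\mathcal K$, respectively $\partial\mathcal K$, for all large $t$.

Write

$$h(z+td)=\sum_{j=0}^et^jh_j(z),\qquad h_e\neq0.$$

Suppose $e\ge1$. Since $h_e(z)=\lim_{t\to\infty}t^{-e}h(z+td)$, the polynomial $h_e$ is $D$-convex on $\mathcal K'$ and nonpositive on $\partial\mathcal K'$. It is homogeneous of degree $q-e<\rho(\mathcal K)-1$. By induction, $h_e\le0$ on $\mathcal K'$. As $h_e\neq0$, there is $z\in\mathcal K$ with $h_e(z)<0$. Convexity of $t\mapsto h(z+td)$ on $[0,\infty)$ now forces $e=1$.

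Thus either $e=0$, or $e=1$ and $h_1\le0$ on $\mathcal K$. Since $-d\notin\mathcal K$, every point of $\mathcal K$ has the form $z+td$ with $z\in\partial\mathcal K$ and $t\ge0$. In both cases $h(z+td)\le h(z)\le0$. □

**Lemma 2.3** *If $\varphi\le0$ near $0$ on every facet of $\mathcal K$, and some facet is not flat, then $\varphi\le0$ on $\mathcal K$ near $0$.*

*Proof* Apply part 2 of Lemma 2.1 to a facet that is not flat. It shows that the Taylor series of $\varphi$ on $\operatorname{span}\mathcal K$ has a lowest nonzero term $h$, of degree $q<\rho(\mathcal K)$. By (2.3), $h$ is $D$-convex on $\mathcal K$ and nonpositive on $\partial\mathcal K$. Lemma 2.2 gives $h\le0$ on $\mathcal K$.

Now apply Lemma 2.1 with $h$ in place of $\varphi$. It shows that $h(\sum_i\alpha_id^i)$ is a nonempty sum of monomials $\alpha^T$ with negative coefficients. These coefficients are the $c_T$, because this polynomial is the Taylor term of $g$ of degree $q$. A relative interior point of $\mathcal K$ has a representation with all $\alpha_i>0$, so $h$ is negative there.

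Let $S\in\mathcal S$. If the $d^i$, $i\in S$, lie in a common facet, then Lemma 2.1 for that facet gives $c_S<0$. Otherwise $\sum_{i\in S}d^i$ is a relative interior point, and $h(\sum_{i\in S}d^i)<0$. Hence $c_T<0$ for some $T\subset S$, and minimality of $S$ gives $T=S$. Part 1 of Lemma 2.1 completes the proof. □

## 3 Face reductions of optimality conditions

We apply the terminology of Sect. 2 to

$$\mathcal K=\mathcal F(x^*),\qquad D=\mathcal F(x^*)\cap\mathcal D,\qquad \varphi(d)=f(x^*+d)-f(x^*).$$

By (1.3), the assumptions of that section hold when $f$ is smooth and edge-convex near $x^*$. The primitive faces are the minimal faces of $\mathcal F(x^*)$ along which $f$ is not locally constant.

**Theorem 3.1** *Let $f$ be smooth and edge-convex near $x^*\in\mathcal P$. Then $x^*$ is a local maximizer of (1.1) if and only if every primitive face of $\mathcal F(x^*)$ is simplicial, has height $q\ge1$, and has generators satisfying*

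$$\nabla^qf(x^*)[v^1,\dots,v^q]<0. \tag{3.1}$$

*In that case (3.1) holds for every choice of generators.*

*Proof* Suppose $x^*$ is a local maximizer, and let $\mathcal G$ be a primitive face of height $q$. By Lemma 2.1, the lowest Taylor term $h$ of $\varphi$ on $\operatorname{span}\mathcal G$ satisfies $1\le\deg h\le q$. By (2.3), $h\le0$ on $\mathcal G$ and $h$ vanishes on each facet of $\mathcal G$. So $h$ is divisible by the product of the facet forms, of which there are at least $q$. Hence there are exactly $q$.

Given generators, normalize these forms by $\lambda_i(v^j)=\delta_{ij}$. Then $h=c\lambda_1\cdots\lambda_q$ with $c<0$, and $c$ is the derivative in (3.1).

Conversely, suppose the condition holds. We show by induction on the height that $\varphi\le0$ near $0$ on each face $\mathcal G$. This is clear if $\mathcal G$ is flat.

If $\mathcal G$ is primitive, write its points near $0$ as $z=z^0+\sum_i\alpha_iv^i$, with $z^0\in\Lambda$ and $\alpha\ge0$ small. Since $\varphi$ vanishes when some $\alpha_i=0$,

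$$\varphi(z)=\int_0^{\alpha_1}\!\!\cdots\!\int_0^{\alpha_q}\nabla^q\varphi\Big(z^0+\sum_it_iv^i\Big)[v^1,\dots,v^q]\,dt_q\cdots dt_1 .$$

This is nonpositive by (3.1) and continuity.

In the remaining case, $\mathcal G$ has a facet that is not flat. The induction hypothesis and Lemma 2.3 then give the claim. □

**Corollary 3.2** *Let $f$ be a polynomial of degree at most $p$ that is edge-convex near $x^*$. Then every primitive face has height at most $p$. Moreover, $x^*$ is a local maximizer of (1.1) if and only if it is a local maximizer on $x^*+\mathcal G$ for every face $\mathcal G$ of $\mathcal F(x^*)$ of height at most $p$.*

*Proof* On the span of a primitive face, $\varphi$ is a nonzero polynomial divisible by all the facet forms. The face therefore has at most $p$ facets, and so its height is at most $p$. The necessity argument in Theorem 3.1 uses local optimality only on the primitive face under consideration. This gives the second statement. □

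**Remark** The bound $p$ is attained by $x_1\cdots x_p$ at the origin of the unit cube.

For a quadratic at a vertex, Theorem 3.1 requires (1.2), zero curvature on the edges of $\mathcal C(x^*)$, and the inequality (1.4) only for pairs of edges that span a two-dimensional face of $\mathcal C(x^*)$. All the other inequalities in (1.4) follow from these.

## 4 Multipliers for $k$-convex objectives

Even the number of faces of height one can be exponential in $m$. We now show that, under a stronger convexity assumption, the face conditions can be combined into a single identity.

Let $\mathcal P=\mathcal P_B$ and $r=\operatorname{rank}(A)$. The assumption is

$$v^{\mathsf T}\nabla^2f(x)v\ge0\quad\text{whenever } |\operatorname{supp}(v)|\le k\ \text{ and } x\in\mathcal P_B\text{ is near }x^*. \tag{H$_k$}$$

Tardella [16] calls $f$ *$k$-convex* over a set if it is convex on each segment of the set along which at most $k$ coordinates vary. Condition (H$_k$) follows from $k$-convexity over the box $[\ell,u]$. If $\mathcal P_B$ has an interior point, it is equivalent to $k$-convexity over $\mathcal P_B$ near $x^*$.

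Let $\mathcal J$ be the set of indices at which a bound is active at $x^*$. After changing the signs of some variables, we may assume $x_j^*=\ell_j$ for all $j\in\mathcal J$.

**Theorem 4.1** *Let $f$ be real analytic near $x^*\in\mathcal P_B$, and suppose (H$_k$) holds with $k=\max\{3,r+1\}$. Then $x^*$ is a local maximizer if and only if (1.2) holds and*

$$f(x^*+d)=f(x^*)-\sum_{\{i,j\}\in\mathcal E}\mu_{ij}(d)\,d_id_j\quad\text{for all small } d\in\operatorname{span}\mathcal C(x^*), \tag{4.1}$$

*for some possibly empty set $\mathcal E$ of pairs of distinct indices in $\mathcal J$ and some analytic functions $\mu_{ij}$ with $\mu_{ij}(0)>0$.*

Sufficiency is quickly proved. Choose finitely many vectors $d^i$ whose positive span is $\mathcal F(x^*)$, and consider $f(x^*+\sum_i\alpha_id^i)$ for small $\alpha\ge0$. By (1.2), this function decreases in each $\alpha_i$ with $d^i\notin\mathcal C(x^*)$. Once those variables are set to zero, (4.1) bounds it by $f(x^*)$.

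For necessity, assume from now on that $x^*$ is a local maximizer. We first put the critical cone in standard form.

Let $R$ have $r$ rows and the same row space as $A$. Since $\mathcal C(x^*)$ is a face of $\mathcal F(x^*)$, it is described by conditions $d_j\ge0$ or $d_j=0$ for $j\in\mathcal J$, together with the condition that $Rd$ lie in a polyhedral cone. Write that cone as $\{Wy:y\ge0\}$. Split $d_j=d_j^+-d_j^-$ for $j\notin\mathcal J$, and collect the nonnegative variables in a vector $z$. Let $\pi$ be the linear map $z\mapsto d$. After deleting all variables that are forced to vanish, we have

$$\mathcal C(x^*)=\pi(\mathcal K),\qquad \mathcal K=\{z\ge0:Mz=0\},\qquad Mz=Rd-Wy.$$

The cone $\mathcal K$ contains a positive vector, so it spans $\operatorname{null}(M)$.

Put $s=k-1$, so that $s\ge2$ and $M$ has at most $s$ rows. Define

$$\varphi(z)=f(x^*+\pi z)-f(x^*),\qquad H(z)=\nabla^2\varphi(z),\qquad Q=H(0).$$

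The map $\pi$ does not increase the number of nonzero entries. Hence, for $z\in\mathcal K$ near $0$, the principal submatrices of $H(z)$ of order at most $s+1$ are positive semidefinite. A zero of a semidefinite form lies in the null space of its matrix. Therefore $v^{\mathsf T}H(z)v=0$ implies

$$\begin{aligned}&H(z)v\ \text{ vanishes on }\operatorname{supp}(v)&&\text{if } |\operatorname{supp}(v)|\le s+1,\\ &H(z)v=0&&\text{if } |\operatorname{supp}(v)|\le s.\end{aligned} \tag{4.2}$$

A *ray* will mean a nonzero vector in a one-dimensional face of $\mathcal K$. The *support* of a face is the union of the supports of its points. A face with support $U$ spans

$$\mathcal Z_U=\{z\in\operatorname{null}(M):\operatorname{supp}(z)\subset U\},$$

which has dimension $|U|-\operatorname{rank}(M_U)$. In particular, a ray has at most $s+1$ nonzero entries. So $\varphi$ is edge-convex on $\mathcal K$ near $0$, and Theorem 3.1 applies to $\varphi$ on $\mathcal K$.

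Along a ray, $\varphi$ is convex and nonpositive near $0$, and it has zero derivative at $0$. Hence every one-dimensional face is flat.

**Lemma 4.2** *Every primitive face of $\mathcal K$ is two-dimensional. Its two generators have supports $\mathcal B\cup\{i\}$ and $\mathcal B\cup\{j\}$, where $|\mathcal B|=s$ and $i,j\notin\mathcal B$ are distinct.*

*Proof* By Theorem 3.1, the face is simplicial, with generators $v^1,\dots,v^q$ and $q\ge2$. By analyticity,

$$\varphi\Big(\sum_a\alpha_av^a\Big)=\alpha_1\cdots\alpha_q\,\omega(\alpha),\qquad\omega(0)<0.$$

For $a\ne a'$ and small $\epsilon>0$, put $z^{aa'}=\epsilon\sum_{c\ne a,a'}v^c$. Differentiating gives

$$(v^c)^{\mathsf T}H(z^{aa'})v^{c'}\ \begin{cases}<0&\text{if }\{c,c'\}=\{a,a'\},\\=0&\text{otherwise.}\end{cases} \tag{4.3}$$

Thus $(v^a)^{\mathsf T}H(z^{aa'})v^a=0$, while $H(z^{aa'})v^a\ne0$. By (4.2), each $v^a$ has exactly $s+1$ nonzero entries. It follows that the support $U$ of the face satisfies $\operatorname{rank}(M_U)=s$ and $|U|=s+q$.

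The facet omitting $v^a$ is defined by an equation $z_{j_a}=0$. So $v^a$ is the only generator with a positive entry at $j_a$. Counting entries gives

$$\operatorname{supp}(v^a)=\mathcal B\cup\{j_a\},\qquad \mathcal B=U\setminus\{j_1,\dots,j_q\}.$$

Suppose $q\ge3$. Since $s\ge2$, we can pick two indices in $\mathcal B$ and a nonzero vector

$$v=\gamma_1v^1+\gamma_2v^2+\gamma_3v^3$$

that vanishes at both. Then $|\operatorname{supp}(v)|\le s+1$. Semidefiniteness at $z^{12}$, $z^{13}$ and $z^{23}$, together with (4.3), gives

$$\gamma_1\gamma_2\le0,\qquad\gamma_1\gamma_3\le0,\qquad\gamma_2\gamma_3\le0.$$

Hence one coefficient is zero, say $\gamma_3$. Then $|\operatorname{supp}(v)|\le s$. Also $\gamma_2\ne0$, because $v^1$ is positive on $\mathcal B$. By (4.3), $v^{\mathsf T}H(z^{23})v=0$ and $(v^3)^{\mathsf T}H(z^{23})v\ne0$. This contradicts (4.2). □

We call $(\mathcal B,i,j)$ in Lemma 4.2 a *primitive triple*. Let $\mathcal E$ be the set of pairs $\{i,j\}$ that occur in primitive triples. The next lemma shows that a single primitive face constrains every ray with a positive entry at $i$.

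**Lemma 4.3** *Let $\{i,j\}\in\mathcal E$. Then row $i$ of $Q$ is nonzero. Every ray with a positive entry at $i$ has support $\mathcal B\cup\{i\}$ for some primitive triple $(\mathcal B,i,j)$.*

*Proof* Let $(\mathcal B,i,j)$ be a primitive triple. Scale its generators $v^i,v^j$ so that $v^i_i=v^j_j=1$. The null space of $M_{\mathcal B\cup\{i\}}$ is spanned by the restriction of $v^i$, so the $s$ columns of $M_{\mathcal B}$ are independent. Hence $M_{\mathcal B}$ is square and nonsingular. Define

$$\Gamma=M_{\mathcal B}^{-\mathsf T}Q_{\mathcal B\mathcal B}M_{\mathcal B}^{-1},\qquad N=Q-M^{\mathsf T}\Gamma M.$$

Then $N_{\mathcal B\mathcal B}=0$, and $Nv=Qv$ for $v\in\operatorname{null}(M)$. Every ray $v$ satisfies $v^{\mathsf T}Qv=0$ by flatness. So (4.2) gives, for every ray $v$,

$$Nv\text{ vanishes on }\operatorname{supp}(v),\quad\text{and}\quad Nv=0\ \text{ if }|\operatorname{supp}(v)|\le s. \tag{4.4}$$

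Apply this to $v^i$ and $v^j$, first in the rows $\mathcal B$ and then in rows $i$ and $j$. We obtain

$$N_{\mathcal Bi}=N_{\mathcal Bj}=0,\qquad N_{ii}=N_{jj}=0,\qquad N_{ij}=(v^i)^{\mathsf T}Qv^j<0.$$

If row $i$ of $Q$ were zero, then $N_{i\mathcal B}=0$ would give $M_i^{\mathsf T}\Gamma=0$, and hence $N_{ij}=0$. This proves the first assertion.

For the second, consider the vertices of the polytope $\{z\in\mathcal K:\sum_tz_t=1\}$ at which $z_i>0$. They induce a connected subgraph of its graph. Indeed, from each of them a path increasing in $z_i$ leads to the face maximizing $z_i$, whose graph is connected. It therefore suffices to prove the assertion for a ray $\tilde v^i$ that is adjacent to $v^i$ and has $\tilde v^i_i=1$.

The face generated by $v^i$ and $\tilde v^i$ has support $\mathcal B\cup\{i,l\}$ for one new index $l$. We have $l\ne j$, since $v^j_i=0$. Let $c\in\operatorname{null}(M)$ be the vector supported in $\mathcal B\cup\{l\}$ with $c_l=1$. Then

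$$\tilde v^i=v^i+\beta c,\qquad\beta>0.$$

A ray has at most $s+1$ nonzero entries, so $\tilde v^i_a=0$ for some $a\in\mathcal B$, and thus $c_a<0$. There is consequently a largest $\beta'>0$ for which

$$\tilde v^j=v^j+\beta'c\ge0.$$

The vectors $v^j$ and $\tilde v^j$ generate the face with support $\mathcal B\cup\{j,l\}$, and $\tilde v^j_{a'}=0$ for some $a'\in\mathcal B$.

By (4.4), row $i$ of $N\tilde v^i$ and row $j$ of $N\tilde v^j$ vanish. This gives $N_{il}=N_{jl}=0$. Consequently,

$$(N\tilde v^i)_j=(N\tilde v^j)_i=N_{ij}\ne0. \tag{4.5}$$

By (4.4), both new rays have $s+1$ nonzero entries, so $a$ and $a'$ are unique. The rows of (4.4) for $\tilde v^i$ now give $N_{tl}=0$ for $t\in\mathcal B\setminus\{a\}$, and then $N_{ll}=0$. Likewise, $\tilde v^j$ gives $N_{tl}=0$ for $t\in\mathcal B\setminus\{a'\}$.

Suppose $a\ne a'$, and put $U=\mathcal B\cup\{i,j,l\}$. The only nonzero entries of $N_{UU}$ are then $N_{ij}=N_{ji}$. So every ray $z$ supported in $U$ has $z_iz_j=0$, and it lies in $\operatorname{span}_+(v^i,\tilde v^i)$ or $\operatorname{span}_+(v^j,\tilde v^j)$. Hence

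$$z_l\le\beta z_i+\beta'z_j$$

on the whole face with support $U$. But $\tilde v^i+\tilde v^j$ is positive on $U$ and satisfies this with equality. For small $\epsilon>0$, the vector $\tilde v^i+\tilde v^j+\epsilon c$ lies in the face and violates the inequality. This contradiction shows that $a=a'$.

Put $\mathcal B'=(\mathcal B\setminus\{a\})\cup\{l\}$. The rays $\tilde v^i$ and $\tilde v^j$ have supports $\mathcal B'\cup\{i\}$ and $\mathcal B'\cup\{j\}$, so they generate a two-dimensional face. By (4.4) and (4.5), $(\tilde v^j)^{\mathsf T}Q\tilde v^i=N_{ij}\ne0$. Thus this face is primitive, with triple $(\mathcal B',i,j)$. □

**Lemma 4.4** *There are analytic functions $\mu_{ij}$ with $\mu_{ij}(0)>0$ such that, on $\operatorname{null}(M)$ near $0$,*

$$\varphi(z)=-\sum_{\{i,j\}\in\mathcal E}\mu_{ij}(z)z_iz_j .$$

*Proof* Regard $\mathcal E$ as a graph on the indices that it covers, and call its components *classes*. By Lemma 4.3, the support of a ray contains no pair of $\mathcal E$. Moreover, replacing an index of that support by a neighbor in $\mathcal E$ gives the support of another ray.

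It follows that the support of a ray contains at most one index from each class. Otherwise, replacements along a shortest path would produce a ray whose support contains a pair of $\mathcal E$. It also follows that this one index can be replaced by any other index of its class.

Call an index set $U$ *admissible* if it meets every class, contains every index outside the classes, and contains no pair of $\mathcal E$. Each $t\in U$ belongs to the support of some ray. Making replacements in the classes that do not contain $t$, we obtain such a ray supported in $U$. Hence $U$ is the support of a face. This face contains no primitive face, so it is flat. By analyticity,

$$\varphi=0\text{ on }\mathcal Z_U\text{ near }0,\quad\text{and }\mathcal Z_U\text{ contains a vector positive on }U. \tag{4.6}$$

Choose a *root* in each class. For an index set $S$, let $\sigma(S)$ be the union of the sets $S\cap C$, taken over those classes $C$ for which $S\cap C$ contains an index other than the root. The map $\sigma$ preserves inclusion. Examining one class at a time gives two further properties.

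(a) If $S$ contains no pair of $\mathcal E$, then exactly one admissible $U$ has $\sigma(U)=\sigma(S)$, and $\sigma(U)\subset S\subset U$. It is obtained by adding to $S$ the indices outside the classes and the roots of the classes that $S$ misses.

(b) If $U$ is admissible, $\sigma(U)\subset S\subset U$, and $l\notin U$, then $\sigma(S\cup\{l\})\supset\sigma(U)\cup\{l\}$.

Define the *weight* of a monomial with support $S$ to be $|\sigma(S)|$. In the ring of convergent power series, let $\mathcal I$ be the ideal generated by the entries of $Mz$ and the products $z_iz_j$, $\{i,j\}\in\mathcal E$. We claim that for each $t\ge0$, $\varphi$ is congruent modulo $\mathcal I$ to a series $\varphi_t$ whose monomials all have weight at least $t$.

Take $\varphi_0=\varphi$. Given $\varphi_t$, discard the monomials whose support contains a pair of $\mathcal E$. By (a), what remains has the form

$$\sum_{U\text{ admissible},\ |\sigma(U)|=t}z^{\sigma(U)}\psi_U(z_U)\ +\ \text{terms of weight greater than }t.$$

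Fix one such $U$ and restrict to $\mathcal Z_U$. Both $\varphi$ and the elements of $\mathcal I$ vanish there. A monomial of weight at least $t$ with support $S\subset U$ must have $\sigma(S)=\sigma(U)$. So only the term $z^{\sigma(U)}\psi_U$ can survive the restriction, and (4.6) shows that $\psi_U$ vanishes on $\mathcal Z_U$.

A convergent series that vanishes on the common null space of some linear forms lies in the ideal they generate, as a linear change of variables shows. Hence, for a vector $\chi$ of convergent series,

$$\psi_U(z_U)=\chi(z_U)^{\mathsf T}\sum_{l\in U}M_lz_l\equiv-\chi(z_U)^{\mathsf T}\sum_{l\notin U}M_lz_l\pmod{\mathcal I}.$$

By (b), multiplying the last expression by $z^{\sigma(U)}$ produces only monomials of weight greater than $t$. Making this substitution for every $U$ gives $\varphi_{t+1}$.

Weights are bounded by the number of variables, so $\varphi\in\mathcal I$. This gives the asserted representation.

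Finally, let $(\mathcal B,i,j)$ be a primitive triple. The set $\mathcal B\cup\{i,j\}$ contains no pair of $\mathcal E$ other than $\{i,j\}$. Restricting the representation to the corresponding face gives $\mu_{ij}(0)=-(v^i)^{\mathsf T}Qv^j>0$. □

*Proof of necessity in Theorem 4.1* We show that $\mathcal E$ involves no auxiliary variable. The row of $Q$ belonging to a component of $y$ is zero, so Lemma 4.3 excludes these components.

For $j\notin\mathcal J$, the vector with $d_j^+=d_j^-=1$ and all other entries zero lies in $\mathcal K$. So each of these two variables belongs to the support of a ray with at most $2<s+1$ nonzero entries. Lemma 4.3 excludes them too.

Thus $\mathcal E$ involves only variables $d_j$ with $j\in\mathcal J$. Composing the identity of Lemma 4.4 with a linear right inverse of $\pi:\operatorname{null}(M)\to\operatorname{span}\mathcal C(x^*)$ gives (4.1). □

**Remark** The set $\mathcal E$ can be nonempty for every $r\ge2$. On the unit box with the constraints $y_a=x_1+x_2$, $1\le a\le r$, the function

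$$\sum_{a=1}^r(y_a-x_1-x_2)^2-x_1x_2$$

is $(r+1)$-convex, and its restriction to the feasible set is $-x_1x_2$.

The requirement $k\ge3$ cannot be dropped. On the unit box with the constraint $y=x_1+x_2+x_3$, the function $(y-x_1-x_2-x_3)^2-x_1x_2x_3$ satisfies (H$_2$) and is maximized at $0$. It has no representation (4.1), since its restriction is nonzero and has no quadratic term.

## 5 Complexity results

The input consists of rational data $A,b,\ell,u$, a rational point $x^*\in\mathcal P_B$, and a rational polynomial $f$ of degree at most $p$. Its total encoding length is $L$. As in [9], the convexity hypotheses are assumed and are not verified by the algorithms.

**Theorem 5.1** *Fix $p\geq 2$, and let $r=\operatorname{rank}(A)$.*

1. *If $f$ is edge-convex near $x^*$, local optimality of $x^*$ can be decided by examining at most $(m+1)^r(n+1)^{r+p}$ faces, each in time $L^{O(p)}$.*
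2. *If (H$_{r+1}$) holds, local optimality of $x^*$ can be decided in time $L^{O(p)}$.*

*The implied constants do not depend on $m$ or $r$.*

*Proof* For part 1, let $\mathcal G$ be a face of $\mathcal F(x^*)$ of height at most $p$. Let $J\subset\mathcal J$ be the set of indices $j$ for which $d_j$ is not identically zero on $\mathcal G$. Let $I$ be a maximal independent set of active rows of $A$ that vanish on $\mathcal G$. The pair $(I,J)$ determines $\mathcal G$, and $|I|\le r$. Moreover,

$$\dim\mathcal G\ge n-|\mathcal J|+|J|-r,\qquad\dim\Lambda\le n-|\mathcal J|,$$

so $|J|\le r+p$. Enumerating the pairs $(I,J)$ of these sizes yields at most $(m+1)^r(n+1)^{r+p}$ faces. By Corollary 3.2, they include every primitive face.

For each listed face, linear programming determines its span, its facets, and their spans. A face is flat exactly when $f(x^*+d)-f(x^*)$ restricts to the zero polynomial on its span. This is tested by expanding the restriction in a basis. We can therefore recognize the primitive faces. For each of them, we compare the number of facets with the height, compute generators by linear algebra, and evaluate (3.1). Theorem 3.1 then gives the answer.

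For part 2, note that an edge direction of $\mathcal P_B$ annihilates $n-1$ independent constraint rows, at most $r$ of which come from $A$. It has at most $r+1$ nonzero entries, so (H$_{r+1}$) implies edge-convexity near $x^*$. Part 1 therefore settles the cases $r\le1$.

For $r\ge2$, Theorem 4.1 applies. Check (1.2) by linear programming, and reject if it fails. Compute a basis of $\mathcal V=\operatorname{span}\mathcal C(x^*)$. Let $f_e$ be the homogeneous part of degree $e$ of $f(x^*+d)$, restricted to $\mathcal V$. Comparing coefficients in this basis turns

$$f_2=-\sum_{i,j\in\mathcal J,\ i<j}\theta_{ij}\,d_id_j\ \text{ on }\mathcal V,\qquad\theta\ge0, \tag{5.1}$$

into a linear feasibility problem. Reject if it is infeasible. Otherwise compute a solution with the largest possible support $\mathcal E^*$, by averaging the solutions of $O(n^2)$ linear programs. Accept if and only if, for each $e=3,\dots,p$, there are forms $h_{ij}^e$ of degree $e-2$ with

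$$f_e=\sum_{\{i,j\}\in\mathcal E^*}h^e_{ij}(d)\,d_id_j\ \text{ on }\mathcal V. \tag{5.2}$$

These are linear systems with $n^{O(p)}$ equations and unknowns.

If the algorithm accepts, then (4.1) holds with $\mu_{ij}=\theta_{ij}-\sum_eh^e_{ij}$, so $x^*$ is a local maximizer. Conversely, suppose $x^*$ is a local maximizer. The quadratic part of (4.1) gives a solution of (5.1) with support $\mathcal E$, and hence $\mathcal E\subset\mathcal E^*$. The higher parts of (4.1) then give solutions of (5.2). □

For quadratics and fixed $m$, part 1 examines $O(n^{m+2})$ faces in place of the $O(n^{2m+2})$ pairs in (1.4).

The next result shows that the two parts cannot be merged, and that the order $r+1$ in part 2 cannot be lowered, unless P = NP. Its first hardness assertion is closely related to the hardness of polyhedral containment [8]. Lower bounds with the dimension, rather than the rank, as parameter are given in [2] for copositivity over polyhedral cones.

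**Proposition 5.2**

1. *Deciding local optimality for edge-convex quadratics over $\mathcal P_B$ is coNP-hard when $r$ is unrestricted. Unless the exponential time hypothesis fails, it cannot be done in time $\gamma(r)L^{o(r)}$ for any computable $\gamma$.*
2. *For each fixed $r\ge1$, deciding local optimality for quadratics satisfying (H$_r$) is coNP-hard, even when $\mathcal P_B$ has an interior point.*

*Proof* For part 1, take a simple graph and an integer $\kappa\ge2$. Introduce variables $x_{av},y_{av}\in[0,1]$ for $1\le a\le\kappa$ and each vertex $v$. Require both $\sum_vx_{av}$ and $\sum_vy_{av}$ to be independent of $a$. These constraints have rank $r=2\kappa-2$.

Put $\eta_{av,a'v'}=1$ if $a=a'$ and $v=v'$, or if $a\ne a'$ and $v,v'$ are adjacent. Put $\eta_{av,a'v'}=0$ otherwise. Define

$$f(x,y)=\sum_{a,v,a',v'}\eta_{av,a'v'}\,x_{av}y_{a'v'}-(\kappa^2-1)\Big(\sum_vx_{1v}\Big)\Big(\sum_vy_{1v}\Big).$$

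The feasible set is a product, so either $x$ or $y$ is constant along each edge. Hence $f$ is affine in every edge direction.

The cone of feasible directions at $0$ is also a product. Each factor is generated by the binary vectors that select one vertex for each $a$. On a pair of such vectors, $f>0$ exactly when all $\kappa^2$ selected coefficients $\eta$ equal one. This means that the two selections agree and form a $\kappa$-clique. By bilinearity, $0$ is a local maximizer exactly when the graph has no $\kappa$-clique.

The clique problem is NP-hard. Under the exponential time hypothesis, it has no algorithm with running time $\gamma(\kappa)\nu^{o(\kappa)}$ on graphs with $\nu$ vertices [6]. This proves part 1.

For part 2, recall that it is coNP-hard to decide whether a symmetric integer matrix $S$ of order $\nu$ satisfies $z^{\mathsf T}Sz\le0$ for all $z\ge0$ [13]. Let $W$ be the $r\times\nu$ matrix with entries $1/(i+j)$, and let $A=[\,I\ \ {-W}\,]$. All square submatrices of the Cauchy matrix $W$ are nonsingular, so any $r$ columns of $A$ are independent. Cramer's rule yields, in polynomial time, a rational $\delta>0$ such that $\|Av\|\ge\delta\|v\|$ whenever $|\operatorname{supp}(v)|\le r$.

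Let $\mathcal P_B=\{x=(y,z)\in[0,1]^{r+\nu}:Ax\le0\}$, which has an interior point. Define

$$f(x)=z^{\mathsf T}Sz+\sum_{i=1}^r(Ax)_i+t\|Ax\|^2,\qquad t=\delta^{-2}\sum_{i,j}|S_{ij}|.$$

The choice of $t$ gives (H$_r$). The sum of the last two terms is nonpositive on $\mathcal P_B$ near $0$, and it vanishes at the feasible points $(Wz,z)$ with $z\ge0$ small. Hence $0$ is a local maximizer exactly when $z^{\mathsf T}Sz\le0$ for all $z\ge0$. □

## 6 Hypergraph partitioning problem

Let a hypergraph on $\{1,\dots,n\}$ have hyperedges of sizes between $2$ and $p$, and let $0\le n_1\le n_2\le n$ be integers. We seek a vertex set of size between $n_1$ and $n_2$ that cuts as few hyperedges as possible. Let $w$ be the largest number of hyperedges that contain one pair of distinct vertices. Consider the objective

$$f(x)=\sum_e\Big(\prod_{i\in e}x_i+\prod_{i\in e}(1-x_i)\Big)-w\sum_ix_i(1-x_i), \tag{6.1}$$

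to be maximized subject to $0\le x\le1$ and $n_1\le\sum_ix_i\le n_2$. At a binary point, $f$ counts the uncut hyperedges. For a simple graph with at least one edge, this is the quadratic program of Hager and Krylyuk [10], up to an additive constant.

**Corollary 6.1** *The program (6.1) has a binary maximizer, and every binary maximizer gives an optimal partition. For fixed $p$, local optimality of any rational feasible point can be decided in polynomial time.*

*Proof* The feasible polytope has binary vertices. Its edges are parallel to coordinate vectors or to differences of two coordinate vectors [9, Sect. 6]. On the unit box, $\partial_i^2f=2w$ and $\partial_i\partial_jf\le2w$ for $i\ne j$. The second derivatives along the two kinds of edge direction are therefore $2w\ge0$ and $4w-2\partial_i\partial_jf\ge0$. Thus $f$ is edge-convex.

An edge-convex function on a polytope attains its maximum at a vertex [16], which gives the first assertion. The second is part 1 of Theorem 5.1 with $r=1$. □

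## 7 Conclusions

For a smooth edge-convex objective over a pointed polyhedron, local optimality is determined by the primitive faces of the cone of feasible directions. This extends the quadratic characterization of [9]. It gives a polynomial time test over $\mathcal P_B$ for polynomials of fixed degree and constraints of fixed rank. Under the exponential time hypothesis, the exponent of that test cannot be made sublinear in the rank.

When $f$ is analytic, $r\ge2$, and (H$_{r+1}$) holds, local optimality is equivalent to the first-order condition together with the single identity (4.1). For polynomials of fixed degree, this identity can be found or ruled out by linear programming. Under (H$_{r+1}$), the restriction to a fixed number of constraints is therefore unnecessary.
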